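# Decomposition of Convex Optimal Control Problems: The Number of Admissible Trials Needed for Coordination

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to logarithmic factors, how often the subproblems of an interconnected linear control process must be solved when only admissible controls may be tried. The dynamics, constraints and control costs are known. Each unknown state cost is convex and Lipschitz in at most $d$ bounded state variables, and a trial returns its values and subgradients along the response. Randomization and unlimited computation are allowed, and the number of subprocesses is unrestricted. Normalized accuracy $\varepsilon$ then takes, in the worst case, about $\varepsilon^{-1/3}$ trials if $d\le4$ and $\varepsilon^{-d/(2d+4)}$ trials if $d\ge4$. The lower bound holds for time-invariant processes without state constraints.

## 1. INTRODUCTION

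One use of duality in optimal control is to divide a large problem into small ones. Applying Rockafellar's theory [2], Heins and Mitter [1, Section 5] wrote an interconnected linear process with convex cost as an outer minimization over the admissible controls. For each such control the state costs give independent subproblems, one for each subprocess. Their Theorem 5.3 gives conditions under which the subproblems have solutions. They do not estimate how many controls must be tried.

Every control tried in this formulation is admissible. This is the feature that allows the feasible methods of multilevel systems theory [3, 4] to be run on an operating plant. It also limits what can be learned, because the subprocesses are examined only at states which one admissible control produces in all of them together.

The projected subgradient method respects this restriction and needs $O(\varepsilon^{-2})$ trials, whatever the number of subprocesses [5]. Polynomial lower bounds are known for sums of convex functions [6] and for parallel queries [7, 8], but they use functions whose number of variables grows with $1/\varepsilon$.

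The closest work on terms of fixed dimension is that of Dong, Jiang, Lee, Padmanabhan and Ye [9], refined in [10]. They minimize a sum of $N$ terms in $d$ variables each with $O(Nd\log(Nd/\varepsilon))$ successive queries, at points that may be chosen separately for each term. Their lower bound amounts to $d\log(1/\varepsilon)$ queries per term. Parshakova, Zhang and Boyd [11] study a bundle method with known coupling and unknown local costs. For fixed $d$ and admissible trials, we know of no published lower bound that is a power of $1/\varepsilon$.

For the class of convex Lipschitz problems specified in Section 3, this paper has three aims:

(i) To construct processes which require order $\varepsilon^{-1/3}$ trials although every unknown cost depends on a single state variable.

(ii) To raise this bound to $\varepsilon^{-d/(2d+4)}$ when the unknown costs depend on $d>4$ state variables.

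(iii) To show that randomized schemes attain both bounds up to logarithmic factors, for any number of subprocesses and for costs that are merely measurable in time.

Only trials are counted. The schemes in (iii) come from the minimax theorem, and we make no claim about their computational cost.

Several tools are borrowed. The lower bound encodes pointer chasing, as studied in [12]. The upper bound uses posterior sampling [13] and a minimax reduction as in [14]. Counting the cuts made in each term by a barrier function is an idea of [9], and the maximal determinants used here are those of [15]. Lemma 2.4 combines small approximating subsets [16, 17] with a leave-one-out argument of the kind in [18].

## 2. CONVEX HULLS AND RANDOM AVERAGES

This section collects the geometric facts needed in Section 5.

We write $|\cdot|$ for the Euclidean norm, $B$ for the unit ball of $R^d$, and $r_+=\max(r,0)$. The letters $c,C$ denote positive constants depending only on $d$. The number $\mu>0$ is small enough in terms of $d$, and
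$$J=\lceil4\log_2(1/\mu)\rceil .$$
Random variables in this section take finitely many values.

### 2.1. Zonotopes and Approximating Subsets

The zonotope generated by $v_1,\dots,v_m\in R^n$ is $Z=\{\sum\xi_iv_i:|\xi_i|\le1\}$. It is the unit ball of a norm $\|\cdot\|_Z$ on the span of the $v_i$.

**LEMMA 2.1.** $\sum_i\|v_i\|_Z\le n$.

*Proof.* The dual norm of a linear form $\ell$ is $\sum_i|\ell(v_i)|$. By Auerbach's lemma there is a basis of unit vectors whose coordinate forms $\ell_r$ have dual norm one. Hence $\|v_i\|_Z\le\sum_r|\ell_r(v_i)|$. Sum over $i$. ∥

For a random vector $x\in R^d$, let $Z(x)=\{E[\xi x]:|\xi|\le1\}$, where $\xi$ ranges over functions of $x$. This zonotope has support function $p\mapsto E|\langle p,x\rangle|$. Lemma 2.1 gives
$$E\|x\|_{Z(x)}\le d. \tag{2.1}$$

We use the following theorem of Bronshtein and Ivanov [16]. For $0<\gamma\le1$, a compact convex subset of the unit ball of $R^m$ is within Hausdorff distance $\gamma$ of a polytope with at most $C_m\gamma^{-(m-1)/2}$ vertices. If the set is the hull of a finite family, the vertices can be taken from that family, with a larger constant. To see this, project them onto the set and apply Carathéodory's theorem.

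**LEMMA 2.2.** *Let $d\ge2$ and $0<\gamma\le1$, and let $\|\cdot\|$ be any norm on $R^d$. A finite family of vectors of norm at most $\mu^{-2}$ has a subfamily $P$ of at most $CJ\gamma^{1-d/2}$ members such that every member $p$ of the family can be written*
$$p=2\sum_{p'\in P}\alpha_{p'}p'+e,\qquad \alpha_{p'}\ge0,\quad\sum\alpha_{p'}\le1,\quad\|e\|\le\max(\gamma\|p\|,\mu^2).$$

*Proof.* Vectors of norm at most $\mu^2$ need no approximation. In suitable coordinates $\|\cdot\|$ is within a factor $C$ of the maximum norm $|\cdot|_\infty$. Divide the remaining vectors into $CJ$ classes, according to the dyadic interval containing $|p|_\infty$ and a facet of the unit cube containing $p/|p|_\infty$.

In each class, apply the preceding theorem to the normalized vectors, with $m=d-1$ and accuracy $c\gamma$. Undoing the normalization multiplies each coefficient by at most 2. ∥

### 2.2. The Hull of Random Averages

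**LEMMA 2.3.** *Let $Ex=0$ and $|x|\le2$. For each $m=1,2,4,\dots,2^{J-1}$, draw $CJ^2$ independent averages of $m$ independent copies of $x$. Let $X$ consist of $0$ and those averages which lie in $16dJ\,Z(x)$. For a suitable $C$, with probability at least $1-\mu^3$,*
$$\frac1{8J}Z(x)\subset\operatorname{conv}X+\mu B. \tag{2.2}$$

*Proof.* Fix a unit vector $p$ with $\alpha=E|\langle p,x\rangle|\ge\mu$. Put $t=\alpha/(8J)$, and let $Y_m$ be an average of $m$ independent copies of $\langle p,x\rangle$. For real $y,y'$,
$$(y+y')_+\ge(y-|y'|)1_{y\ge t}+(y'-|y|)1_{y'\ge t}.$$
Applying this to two independent copies of $Y_m$ gives
$$E(Y_{2m})_+\ge E(Y_m)_+-t-\alpha\Pr(Y_m\ge t).$$
Now $E(Y_1)_+=\alpha/2$, whereas $E(Y_{2^J})_+\le2\cdot2^{-J/2}<\alpha/4$. Thus $\Pr(Y_m\ge t)\ge1/(8J)$ for one of the listed $m$. By (2.1) and Markov's inequality, the corresponding vector average lies in
$$\{v\in16dJ\,Z(x):\langle p,v\rangle\ge t\}$$
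with probability at least $1/(16J)$.

Intersections of a fixed set with half-spaces have Vapnik–Chervonenkis dimension at most $d+1$. By the net theorem [19], $C\rho^{-1}\log(1/(\rho\delta))$ independent points meet every such set of probability at least $\rho$, except with probability $\delta$. Use this for each $m$, with $\rho=1/(16J)$ and $\delta=\mu^4$.

Comparing support functions now gives (2.2). Directions with $\alpha<\mu$ are covered by $0\in X$. ∥

### 2.3. Upper and Lower Models from Random Sums

The next lemma shows that $K$ evaluations, each at a sum of $K$ random vectors, give information about events of probability as small as $K^{-2}$.

Let $d\ge4$, $0<b\le1$ and $\beta\ge\mu$, and put
$$K=\lceil\mu^{-d/(2d+4)}\rceil,\qquad\theta=\frac b{8dK}. \tag{2.3}$$
Let $\|\cdot\|$ be a norm with $|v|/3\le\|v\|\le|v|/\mu$. Write $\|\cdot\|_*$ for its dual and put $V=\{v:\|v\|\le b\}$. Let $x$ be a random vector with $|x|\le2$ and $E\|x\|\le d$.

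A *group* $G$ consists of:

- $K$ independent copies of $x$;
- the point $v_G$, equal to $\theta$ times their sum;
- a 2-Lipschitz affine function $a_G$ with $a_G\le\beta$ on $V$, which may depend on the copies in any way.

Take independent, identically distributed groups $G=1,\dots,K$, independent of $x$. Put $\underline g=\max(0,a_1,\dots,a_K)$. Let $\overline g$ be the largest convex 2-Lipschitz function satisfying
$$\overline g\le\beta\ \text{ on }V,\qquad\overline g(v_G)\le a_G(v_G)+\mu\quad(1\le G\le K).$$

**LEMMA 2.4.** $E\big(\overline g(\theta x/4)-\underline g(x)\big)_+\le6\beta+CJ^3\mu$.

*Proof.* Put $\psi(x)=(\overline g(\theta x/4)-\underline g(x)-6\beta)_+$. This vanishes when $\|x\|\le2dK$.

Call a group *simple* if one member $x_G$ has $\|x_G\|>2dK$ and the norms of the others sum to at most $2dK$. That member is unique, and
$$v_G=\theta x_G+\zeta_G,\qquad\|\zeta_G\|\le b/4.$$
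Add an independent group $0$ with the same law. The norms of $K-1$ copies sum to at most $2dK$ with probability at least $1/2$. Therefore
$$E\psi(x)\le\frac2K\,E[\psi(x_0);\ \text{group }0\text{ is simple}]. \tag{2.4}$$

Write $r_G=a_G(v_G)$. If group $0$ is simple, define
$$D_1=\big(\overline g(\theta x_0/4)-(r_0)_+-3\beta\big)_+,\qquad D_2=\big(r_0-\underline g(x_0)-3\beta\big)_+ ,$$
so that $\psi(x_0)\le D_1+D_2$. Otherwise put $D_1=D_2=0$.

Let $\gamma_0=K^{-2/d}$. We shall prove, for $i=1,2$ and $0<\gamma\le1$,
$$D_i\le4\theta,\qquad\Pr(D_i>4\theta\gamma)\le\frac{CJ^2\gamma^{1-d/2}}K,\qquad\Pr(D_i>0)\le CJ^2\gamma_0. \tag{2.5}$$

In each case we apply Lemma 2.2 to at most $CJ$ families indexed by simple groups among $0,\dots,K$. We make the selection symmetric by first ordering the groups at random. Group $0$ is then selected with probability at most $CJ^2\gamma^{1-d/2}/K$. For $\gamma=\gamma_0$ this is $CJ^2\gamma_0$. Also, Markov's inequality shows that, except with probability $\gamma_0$, all members of group $0$ have norm at most $2dK/\gamma_0$. In that event
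$$\theta\gamma_0\|x_0\|\le b/4. \tag{2.6}$$

*The bounds for $D_1$.* The Lipschitz condition gives $D_1\le\theta$. It also gives $r_G\le\beta+4\theta$ for simple groups. Use the families $\{x_G:r_G\le t\}$ for $t=\beta,2\beta,4\beta,\dots$, of which $CJ$ suffice.

Take the least such $t$ with $r_0\le t$. If group $0$ is not selected, then $x_0=2\sum_{G\ge1}\alpha_Gx_G+e$, and
$$\frac{\theta x_0}4=\sum\frac{\alpha_G}2v_G+\frac12\Big(-\sum\alpha_G\zeta_G\Big)+\frac{\theta e}4 .$$
Without its last term, this is a convex combination of the $v_G$, with total weight at most $1/2$, and points of $V$. The value of $\overline g$ there is at most $(t+\mu)/2+\beta\le(r_0)_++2\beta$.

If Lemma 2.2 is used with the Euclidean norm, the last term adds at most $\theta\gamma+\mu$. Hence $D_1\le\theta\gamma$.

If it is used with $\|\cdot\|$ and $\gamma_0$, and (2.6) holds, then $-\sum\alpha_G\zeta_G+\theta e/2\in V$. Hence $D_1=0$.

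*The bounds for $D_2$.* Write $a_G(v)=\langle p_G,v\rangle+\beta-c_G$. Since $a_G\le\beta$ on $V$, we have $c_G\ge b\|p_G\|_*$. Thus
$$r_0\le\beta-\tfrac34c_0+\theta\langle p_0,x_0\rangle .$$
In particular $D_2\le4\theta$, and $D_2=0$ unless $c_0\le1$.

Use the families $\{p_G:c_G\le t\}$ for $t=\mu,2\mu,4\mu,\dots$, with $t\le2$. Take the least such $t$ with $c_0\le t$, so that $t\le2c_0+\mu$. If group $0$ is not selected, then $p_0=2\sum_{G\ge1}\alpha_Gp_G+e$, where each $\langle p_G,x_0\rangle\le\underline g(x_0)+t$. Since $\theta\le1/8$,
$$r_0\le\underline g(x_0)+2\beta-\tfrac14c_0+\theta\langle e,x_0\rangle .$$

With the Euclidean norm, the last term is at most $4\theta\gamma+\mu$. Hence $D_2\le4\theta\gamma$.

With $\|\cdot\|_*$ and $\gamma_0$, and under (2.6), it is at most $\max(c_0/4,\mu)$. Hence $D_2=0$. This proves (2.5).

Because $d\ge4$, we have $\gamma^{1-d/2}/K\le\gamma_0^2/\gamma$ for $\gamma\ge\gamma_0$. Integrating (2.5) gives $ED_i\le CJ^3\theta\gamma_0^2$. By (2.4),
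$$E\psi(x)\le CJ^3K^{-2-4/d}\le CJ^3\mu.\qquad∥$$

## 3. COORDINATION OF INTERCONNECTED PROCESSES

### 3.1. Formulation of the Problem

Following [1], consider on $[0,1]$ the process
$$\frac{dx_i}{dt}=A_i(t)x_i+B_i(t)u_i+\sum_{j\ne i}F_{ij}(t)x_j,\qquad x_i(0)=0,\qquad i=0,\dots,N, \tag{$\mathcal L$}$$
with continuous matrices. Let $\phi_i(u)$ denote the response of subprocess $i$.

The admissible set $\mathcal U$ consists of the measurable controls with values in given compact convex sets $\Omega_i$ whose responses satisfy given convex state constraints, if any. We assume it is non-empty. The cost is
$$H(u)=f(u)+\sum_{i=1}^Nw_i\int_0^1k_i(t,\phi_i(u)(t))\,dt. \tag{3.1}$$

We assume the following.

(i) The functional $f$ is convex and bounded on $\mathcal U$. The weights $w_i$ are non-negative and sum to one.

(ii) For $i\ge1$, the state $x_i$ has at most $d$ components, and $|\phi_i(u)(t)|\le1$ for all $t$ and all $u\in\mathcal U$.

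(iii) Each $k_i(t,x)$ is finite, convex and 1-Lipschitz in $x$, and summable in $t$.

The constants one fix the scale on which accuracy is measured. Subprocess $0$ collects the parts of the system whose costs are known, and its dimension is unrestricted.

The coordinator knows everything except the $k_i$. For fixed $u\in\mathcal U$, subproblem (5.21) of [1] is, after scaling and a change of sign in the multiplier,
$$\sup_{p}\int_0^1\big[\langle p(t),\phi_i(u)(t)\rangle-k_i^*(t,p(t))\big]\,dt. \tag{$P_i$}$$
Its solutions are the measurable functions with $p(t)\in\partial k_i(t,\phi_i(u)(t))$ almost everywhere. The optimal integrand is $k_i(t,\phi_i(u)(t))$.

*Definition 3.1.* In a *trial*, the coordinator chooses $u\in\mathcal U$ and receives, for every $i\ge1$, a solution of $(P_i)$ and the optimal integrand. An *instance* consists of the costs $k_i$ and a rule assigning such solutions to each $u$. A *scheme* makes successive trials and then names a control $\bar u\in\mathcal U$. Its choices may be random and may depend on all earlier replies.

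*Definition 3.2.* $R_d(\varepsilon)$ is the least $R$ with the following property. For every $N$ and all known data satisfying (i) and (ii), some scheme with at most $R$ trials achieves
$$EH(\bar u)\le\inf_{\mathcal U}H+\varepsilon$$
on every instance satisfying (iii).

### 3.2. The Number of Trials

**THEOREM 3.3.** *Let $d\ge1$ and*
$$\alpha=\max\Big\{\frac13,\ \frac d{2d+4}\Big\}.$$
*For all $\varepsilon>0$ sufficiently small in terms of $d$,*
$$c\,\varepsilon^{-\alpha}\le R_d(\varepsilon)\le C\,\varepsilon^{-\alpha}\log^{11}(1/\varepsilon).$$
*The lower bound holds already for constant matrices, time-independent piecewise linear costs, no state constraints, and total dimension polynomial in $1/\varepsilon$.*

The lower bound is proved in Section 4 and the upper bound in Section 5.

## 4. PROCESSES WHICH REQUIRE MANY TRIALS

In these examples the optimal control sends a flow along a hidden path. The costs disclose the successor of a node only when enough flow passes through it, and an admissible control can supply only a few nodes with that much.

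### 4.1. Construction of the Process

Fix an integer $R\ge1$ and put $L=2R$. Suppose that $v_1,\dots,v_M,p_1,\dots,p_M\in B$ satisfy
$$\langle p_j,v_j\rangle=\gamma>0,\qquad\langle p_j,v_{j'}\rangle\le0\quad(j\ne j'). \tag{4.1}$$
Choose a prime
$$q\ge\max\{M,\ 8L/\gamma,\ 8000R^2/M\}, \tag{4.2}$$
and put $P=Mq$ and $\tau=\gamma/(400L)$.

The *nodes* are the $P$ elements of $\{1,\dots,M\}\times\mathbb F_q$. Write $j(a)$ for the first coordinate of a node $a$. Each pair $(s,s')\in\mathbb F_q^2$ defines a *line*
$$\{(j,sj+s'):1\le j\le M\}.$$
Different pairs count as different lines. Each node lies on $q$ lines, and two distinct nodes lie on at most one common line.

Label the nodes by distinct vectors in $\mathbb F_2^m$, where $2^m<2P$. Let $\mathcal S$ be the family of zero sets of the $2^{m+1}$ affine functions of the label, counted with multiplicity. For $b\ne b'$, exactly one quarter of these sets contain $b$ but not $b'$.

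Take $L+1$ layers, each a copy of the node set, and fix a node $a_1$ of the first layer. A *flow* $y$ assigns a number $y_r(a,b)\ge0$ to each edge from node $a$ of layer $r$ to node $b$ of layer $r+1$. It starts entirely at $a_1$ and is conserved at the intermediate layers. Write $\operatorname{val}y$ for its value.

Let $\Omega_0$ be the set of flows of value at most one, regarded as a subset of the space which it spans. Subprocess $0$ and the known cost are
$$\frac{dx_0}{dt}=u_0,\qquad f(u)=\int_0^1(1-\operatorname{val}u_0(t))\,dt.$$

There is one further subprocess for each triple $i=(r,\lambda,S)$, where $1\le r\le L$, $\lambda$ is a line and $S\in\mathcal S$. These subprocesses have equal weights, $A_i=0$, $B_i=0$, and
$$\frac{dx_i}{dt}=F_ix_0,\qquad F_iy=\sum_{a\in\lambda}\sum_{b\in S}y_r(a,b)\,v_{j(a)}.$$
Thus
$$\phi_i(u)(t)=F_iy(t),\qquad y(t)=\int_0^t(t-s)u_0(s)\,ds. \tag{4.3}$$
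The flow $y(t)$ is non-decreasing on every edge and has value at most $1/2$.

The unknown data are permutations $\pi_1,\dots,\pi_L$ of the nodes. They determine the costs
$$k_{(r,\lambda,S)}(x)=\max\Big(\{0\}\cup\{\langle p_{j(a)},x\rangle-\tau:\ a\in\lambda,\ \pi_r(a)\notin S\}\Big). \tag{4.4}$$
Each subproblem returns the subgradient of least norm. Hypotheses (i)–(iii) hold, as do the boundedness conditions of [1, Theorem 5.3].

Define the hidden path by $a_{r+1}=\pi_r(a_r)$.

### 4.2. Nearly Optimal Controls

**LEMMA 4.1.** *The minimum of $H$ is zero. If*
$$H(u)<\varepsilon_0:=\frac{\gamma}{400Lq},$$
*then more than half of the flow $\bar y=\int_0^1y(t)\,dt$ ends at $a_{L+1}$.*

*Proof.* Clearly $H\ge0$. Let $u_0$ be the unit flow along the hidden path. The state of subprocess $(r,\lambda,S)$ is then zero unless $a_r\in\lambda$ and $\pi_r(a_r)\in S$. In that case it is a non-negative multiple of $v_{j(a_r)}$, and the term belonging to $a_r$ is absent from (4.4). By (4.1), all costs vanish.

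For a general $u$, put
$$\delta_r=\sum_{b\ne a_{r+1}}\bar y_r(a_r,b),\qquad\delta=\sum_r\delta_r.$$
In any layer, at most $\delta$ of the flow $\bar y$ is off the hidden path. Jensen's inequality gives $\int_0^1k_i(\phi_i(u)(t))\,dt\ge k_i(F_i\bar y)$.

Fix $r$. If $a_r\in\lambda$ and $a_{r+1}\notin S$, use the bound $k_i(x)\ge\langle p_{j(a_r)},x\rangle-\tau$. Otherwise use $k_i\ge0$. Sum over lines and average over $S$.

A unit of flow from $a_r$ to a wrong successor contributes $\gamma q/4$. Flow from $a_r$ to $a_{r+1}$ contributes zero. A unit of flow through another node contributes at least $-1$, because that node shares at most one line with $a_r$. The result is therefore at least $\gamma q\delta_r/4-\delta-q\tau$.

Summing over $r$ and using (4.2),
$$Lq^2H(u)\ge\Big(\frac{\gamma q}4-L\Big)\delta-Lq\tau\ge\gamma q\Big(\frac\delta8-\frac1{400}\Big).$$
Hence $H(u)<\varepsilon_0$ implies $\delta<1/25$. On the other hand,
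$$\operatorname{val}\bar y=\int_0^1\frac{(1-s)^2}2\operatorname{val}u_0(s)\,ds\ge\frac16-\frac{f(u)}2>\frac2{25}.\qquad∥$$

### 4.3. The Information in a Trial

**LEMMA 4.2.** *For each $u\in\mathcal U$ one can name, without knowing the permutations, at most $200L$ nodes $a$ in each layer $r$ such that the values $\pi_r(a)$ at those nodes determine all replies to the trial $u$.*

*Proof.* Name the nodes through which $y(1)$ sends at least $1/(400L)$. There are at most $200L$ in each layer.

Let $a\in\lambda$ be any other node of layer $r$. By (4.1) and the monotonicity of $y(t)$,
$$\langle p_{j(a)},F_{(r,\lambda,S)}y(t)\rangle<\tau\qquad(0\le t\le1).$$
The presence or absence of its term therefore does not affect (4.4) in a neighborhood of the response. ∥

**LEMMA 4.3.** *If the permutations are independent and uniform, a scheme with at most $R$ trials identifies $a_{L+1}$ with probability less than $1/8$.*

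*Proof.* Fix the random choices of the scheme. At each trial, disclose all the values named in Lemma 4.2. Altogether, at most $200LR\le P/20$ values of each permutation are requested. Given the disclosed values, the permutations are independent uniform completions.

Before a trial, let $r$ be the first layer for which $\pi_r(a_r)$ is undisclosed, if there is one. Then $a_{r+1}$ is uniform on at least $19P/20$ nodes. Every later node of the path is its image under a permutation independent of it. Thus, conditionally,
$$\Pr(a_{r'}=a)\le\frac{20}{19P}\qquad\text{for all }r'>r\text{ and all }a. \tag{4.5}$$

Call a request for $\pi_{r'}(a)$ *lucky* if $r'>r$ and $a=a_{r'}$. By (4.5), the expected total number of lucky requests is at most $L/19$.

Apart from lucky requests, a trial discloses at most one new edge of the path. Disclosing the whole path therefore requires at least $L-R=L/2$ lucky requests, and this has probability at most $2/19$. If an edge remains undisclosed, (4.5) applies to the final guess. The probability of success is at most $2/19+20/(19P)<1/8$. ∥

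### 4.4. Proof of the Lower Bound

By Lemmas 4.1 and 4.3, every scheme with at most $R$ trials has expected error at least $7\varepsilon_0/8$ on some instance. Take $q$ to be the least prime satisfying (4.2). It remains to choose the vectors in (4.1).

For scalar subprocesses, take $M=1$ and $v_1=p_1=\gamma=1$. Then $q\le CR^2$, so
$$\varepsilon_0\ge cR^{-3}.$$

For $d>4$, take $M=\lceil R^{1-2/d}\rceil$. The unit sphere of $R^{d-1}$ contains points $e_1,\dots,e_M$ at mutual distances at least $cM^{-1/(d-2)}$. These distances are at least $2\sqrt\gamma$ for a suitable $\gamma=cR^{-2/d}\le1$. Put
$$v_j=\frac{(e_j,1)}{\sqrt2},\qquad p_j=\frac{(e_j,2\gamma-1)}{\sqrt2}.$$
Then $\langle p_j,v_{j'}\rangle=\gamma-|e_j-e_{j'}|^2/4$, which gives (4.1). Here $q\le CR^{1+2/d}$, so
$$\varepsilon_0\ge cR^{-2-4/d}.$$

In both cases the process has size polynomial in $R$. This proves the lower bound in Theorem 3.3. ∥

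*Remark.* In the scalar example the difficulty is entirely due to admissibility. Take a flow that is positive on every available edge, and multiply it by a large constant. One trial with this inadmissible control would reveal the hidden path.

## 5. A COORDINATION SCHEME

Adding unused coordinates, we may assume $d\ge4$. Put $n=d+2$ and $Q=[-2,2]^d$.

The scheme averages successive conditional expectations of a nearly optimal control. In any one subprocess and short time interval, only logarithmically many of these can be unsatisfactory. Lemma 2.4 bounds the harm that they do.

### 5.1. Reduction to a Finite Problem

Make a first trial at a fixed control $u^0$, and subtract $k_i(t,\phi_i(u^0)(t))$ from each $k_i(t,x)$. This changes $H$ by a constant and makes $|k_i|\le C$ on $Q$.

The admissible responses are uniformly Lipschitz in time. Divide $[0,1]$ into finitely many intervals on which each response varies by at most $\mu/5$. A *cell* is a pair $(i,I)$, where $i\ge1$ and $I$ is one of these intervals. It has weight $w_i|I|$, and its state and cost are
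$$x(u)=\frac1{|I|}\int_I\phi_i(u)(t)\,dt\in B,\qquad h(x)=\frac1{|I|}\int_Ik_i(t,x)\,dt.$$
The weights sum to one. The cost $H(u)$ differs by at most $\mu$ from $f(u)$ plus the weighted sum of the $h(x(u))$.

Choose a finite set $\mathcal U_0\subset\mathcal U$ in which every $u\in\mathcal U$ has a representative whose cell states and value of $f$ are within $\mu/5$ of its own. All later trials, and the final choice, are carried out at these representatives.

A trial gives a supporting affine function of $k_i(t,\cdot)$ for almost every $t$. Average these functions over $I$. Round the result to a member of a fixed finite set of 1-Lipschitz affine functions, lowering it on $Q$ by at most $\mu/5$. A trial at $u$ thus gives, for each cell, an *answer* $a$ with coefficients bounded by $C$ and
$$a\le h\ \text{ on }Q,\qquad h(x(u))\le a(x(u))+\mu. \tag{5.1}$$
Here averaging costs at most $2\mu/5$, passing to the representative $2\mu/5$, and rounding $\mu/5$.

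For a fixed number of trials, only finitely many deterministic schemes use these controls and answers, and their errors are bounded. By the minimax theorem, it is enough to bound the expected error when the instance is drawn from an arbitrary known distribution of finite support.

Fix such a distribution. For each instance choose $u^*\in\mathcal U$ with $H(u^*)\le\inf H+\mu$.

### 5.2. Description of the Scheme

Put
$$\rho=\frac1{256ndJ},\qquad b=\frac\rho{8J},$$
and define $K,\theta$ by (2.3). Then $\theta^{-1}\le CJ^2K$.

The scheme has $J$ *epochs*. Each epoch has $C_1J+1$ *windows*, and each window has $W=C_2J^4K$ *stages*. The integers $C_1$ and $C_2$ depend only on $d$ and are chosen below, in that order.

Let $\mathcal F_j$ record all answers and random choices before stage $j$. The index following the last stage refers to the complete record. Put $E_j=E[\,\cdot\mid\mathcal F_j]$ and $u_j=E_ju^*$. A *sample of stage $j$* is a fresh draw from the conditional law of $u^*-u_j$ given $\mathcal F_j$.

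(a) At stage $j$, try $u_j$. Also try $u_j+\rho v$, where $v$ runs through $CJ^3$ averages of samples, formed as in Lemma 2.3.

(b) At the end of a window, draw $2J$ of its stages independently and uniformly, and call them *anchors*. For each anchor $j$, make $K$ trials $u_j+\theta v$. Each $v$ is a sum of $K$ fresh samples of stage $j$.

(c) Return the weighted average $\bar u$ of all the $u_j$, giving a stage of epoch $e$ weight proportional to $2^e$.

All these controls are convex combinations of admissible controls. The number of trials is at most $CJ^9K$.

### 5.3. Good Stages

Fix a cell until the last step of the proof. Put
$$z^*=\big(x(u^*),\ h(x(u^*))+16n\mu,\ 1\big)\in R^n,\qquad z_j=E_jz^*=(x_j,s_j,1).$$
Let $\nu_j$ be the conditional law of $z^*$. Let $Z_j$ be the zonotope of $x(u^*)-x_j$ under that law.

Regard affine functions of $(x,s)$ as linear forms on $R^n$. Let $\mathcal L_j$ consist of the forms $s-a(x)$, for answers $a$ received before stage $j$, together with the $2d$ forms $2\pm x^{(m)}$ that define $Q$. These forms have values between $16n\mu$ and $C$ on the support of $\nu_j$.

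Choose an earlier answer $a_j$ maximizing $a(x_j)$, and write
$$\lambda_j=s-a_j(x),\qquad\sigma_j=\lambda_j(z_j)\ge16n\mu.$$

*Definition 5.1.* Stage $j$ is a *cut* if there are an answer $a$ from its step (a) and a point $\tilde z=(\tilde x,\tilde s,1)$ such that $\tilde s\le a(\tilde x)$ and
$$|\ell(\tilde z)-\ell(z_j)|\le\frac{\ell(z_j)}{4n}\qquad\text{for all }\ell\in\mathcal L_j. \tag{5.2}$$
The stage is *good* if it is not a cut and the cell states of its averages satisfy (2.2). Otherwise it is *bad*.

Whether a stage is good is known as soon as its step (a) is complete.

**LEMMA 5.2.** *At a good stage,*
$$s_j-h(x_j)\ge\frac{\sigma_j}{16n},\qquad h-a_j\le3\sigma_j\ \text{ on }\ x_j+b(Z_j+\mu B). \tag{5.3}$$

*Proof.* Let $X$ be as in Lemma 2.3. Every $\tilde x\in x_j+\rho X$ has been tried. It can be written $x_j+E_j[\xi(x(u^*)-x_j)]$ with $|\xi|\le1/(16n)$. Put
$$\tilde z=z_j+E_j[\xi(z^*-z_j)]-\frac{\sigma_j}{8n}(0,1,0).$$
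Each of the two corrections changes a form $\ell\in\mathcal L_j$ by at most $\ell(z_j)/(8n)$. Hence (5.2) holds. The stage is not a cut, so (5.1) gives $h(\tilde x)\le\tilde s+\mu$.

Taking $\xi=0$ proves the first assertion. In general,
$$(h-a_j)(\tilde x)\le\lambda_j(\tilde z)+\mu\le2\sigma_j .$$
By (2.2), $b(Z_j+\mu B)\subset\operatorname{conv}(\rho X)+2\mu B$. The second assertion follows because $h-a_j$ is convex and 2-Lipschitz. ∥

**LEMMA 5.3.** *With probability at least $1-\mu$ there are at most $CJ$ cuts. The constant does not depend on the number of stages.*

*Proof.* Put
$$\Delta_j=\max_{\ell_1,\dots,\ell_n\in\mathcal L_j}\frac{|\det(\ell_1,\dots,\ell_n)|}{\prod_m\ell_m(z_j)}.$$
The first answer and the forms defining $Q$ show that $\Delta_j\ge c$. Also $\Delta_j\le C\mu^{-n}$.

Choose a maximizing basis. Put $t_m=\ell_m(z_{j+1})/\ell_m(z_j)>0$, and let $\bar t$ be the mean of the $t_m$. Then $E_j\bar t=1$, and
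$$\Delta_{j+1}\ge\frac{\Delta_j}{\prod t_m}\ge\frac{\Delta_j}{\bar t^{\,n}}. \tag{5.4}$$
We claim that at a cut the final bound improves by a constant factor greater than one.

If $\sum|t_m-\bar t|\ge\bar t/4$, this follows from the strict arithmetic–geometric mean inequality and compactness.

Otherwise, write the form belonging to the answer in Definition 5.1 as
$$\ell'=\sum_m\kappa_m\frac{\ell_m}{\ell_m(z_j)},\qquad\kappa=\max_m|\kappa_m|>0.$$
From $\ell'(\tilde z)\le0$ and (5.2) we get $\sum\kappa_m\le\kappa/4$. Hence $0<\ell'(z_{j+1})\le\kappa\bar t/2$. Replace by $\ell'$ a basis form with $|\kappa_m|=\kappa$. This multiplies the middle expression in (5.4) by
$$\frac{\kappa t_m}{\ell'(z_{j+1})}\ge\frac32,$$
which proves the claim.

Let $N_j$ count the cuts before stage $j$. For some $\omega>1$ depending only on $d$, the sequence $\omega^{N_j}\Delta_j^{-1/n}$ is therefore a supermartingale. Thus $E\omega^{N_j}\le C/\mu$, and Markov's inequality completes the proof. ∥

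### 5.4. Quiet Windows

Lemma 2.4 concerns a point independent of the answers, whereas $z^*$ may be correlated with them. The next lemma lets us pass from one to the other.

Partition the bounded range of $z^*$ into at most $C\mu^{-d-1}$ cubes of side $\mu$. Let $\chi$ be the cube containing $z^*$. Call a window with stages $j_1,\dots,j_2$ *quiet* if
$$\nu_{j_2+1}(\chi)\le4\nu_j(\chi)\qquad(j_1\le j\le j_2).$$

**LEMMA 5.4.** *With probability at least $1-\mu$, at most $CJ$ windows are not quiet. The constant does not depend on the number of stages.*

*Proof.* By Bayes' formula, $Y_j=1/\nu_j(\chi)$ is a supermartingale for the filtration generated by $\mathcal F_j$ and $\chi$. Moreover $Y_j\ge1$ and $EY_1\le C\mu^{-d-1}$.

Put $T_0=1$. Let $T_{m+1}$ be the first index after $T_m$ at which $Y_j/Y_{T_m}\notin(1/2,2)$, or infinity if there is none. For positive $y\notin(1/2,2)$ we have $\sqrt y\le\sqrt2(1+y)/3$. Optional stopping gives
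$$E\big[\sqrt{Y_{T_{m+1}}};\,T_{m+1}<\infty\big]\le\frac{2\sqrt2}3\,E\big[\sqrt{Y_{T_m}};\,T_m<\infty\big].$$
Hence $\Pr(T_m<\infty)\le\mu$ for some $m\le CJ$. Finally, a window is quiet if no $T_m$ lies in $(j_1,j_2+1]$. ∥

For a given window, let $Z$ be the zonotope generated by the $z_j$ of its good stages. Call a good stage *usable* if $\|z_j\|_Z\le4n/W$. By Lemma 2.1, at most $W/4$ good stages are not usable. If at least half the stages are good, the probability that no anchor is usable is therefore at most $(3/4)^{2J}\le\mu^3$.

For small $\mu$ there are fewer than $\mu^{-2}$ stages. By Lemmas 2.3, 5.3 and 5.4, we can choose $C_1$ so that the following event $\mathcal E$ has probability at least $1-4\mu$:

- at most $C_1J$ stages are bad;
- at most $C_1J$ windows are not quiet;
- every window has a usable anchor.

On $\mathcal E$, every epoch contains a quiet window.

### 5.5. Proof of the Upper Bound

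Let $(\bar x,\bar s,1)$ be the average of the $z_j$ with the weights of step (c). Then $\bar x=x(\bar u)$. Let $\bar a$ support $h$ at $\bar x$, and put $\ell=s-\bar a(x)$. The weighted average of the numbers $\ell(z_j)$ equals $\bar s-h(\bar x)$. We shall bound its expectation from below.

Choose $C_0$ so that $|\ell|\le C_0$ on the range of $z^*$. By (5.3),
$$\ell(z_j)\ge\frac{\sigma_j}{16n}>0\qquad\text{at every good stage}. \tag{5.5}$$
Let $S_e\ge0$ be the sum of $\ell(z_j)$ over the good stages of epoch $e$.

*One window.* Consider a window with a usable anchor, and let $j$ be the first one drawn. Usability and (5.5) give
$$\frac{\sigma_j}{16n}\le\ell(z_j)\le\frac{4n}W\sum_{j'\text{ good in the window}}\ell(z_{j'}). \tag{5.6}$$

Condition on the instance, the record through the window's last step (a), and the choice of anchors. The $K$ trials belonging to $j$ then form independent, identically distributed groups as in Section 2.3, with these data:

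- the vector $x$ is the cell state of a sample of stage $j$;
- the unit ball of $\|\cdot\|$ is $Z_j+\mu B$;
- $\beta=3\sigma_j$;
- $a_G(v)=(a-a_j)(x_j+v)$, where $a$ is the answer to trial $G$.

The hypotheses follow from (2.1), (5.1) and (5.3). These also show that $(h-a_j)(x_j+\cdot)\le\overline g$.

For $z=(x,s,1)$, define
$$\Psi(z)=\Big(\overline g\big(\theta(x-x_j)/4\big)-\underline g(x-x_j)\Big)_++|\lambda_j(z)|.$$
This function is $C$-Lipschitz and is known at the end of the window. Since $\int|\lambda_j|\,d\nu_j=\sigma_j$, Lemma 2.4 bounds the conditional expectation of $\int\Psi\,d\nu_j$ by $19\sigma_j+CJ^3\mu$.

Let $\mathcal A$ be the event that the window has a usable anchor. Condition on the record at the end of the window and sum over the cubes $\chi'$. The definition of quietness gives
$$\begin{aligned}
E[\Psi(z^*);\ \mathcal A,\text{ quiet}]
&\le4E\Big[\sum_{\chi'}\nu_j(\chi')\sup_{\chi'}\Psi;\ \mathcal A\Big]\\
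&\le CE[\sigma_j;\mathcal A]+CJ^3\mu.
\end{aligned} \tag{5.7}$$

Now let $j'$ be a stage after the window, and let $z=(x,s,1)$ belong to the support of $\nu_{j'}$. Then $s\ge a(x)$ for every answer already received. Hence $0\le\underline g(x-x_j)\le\lambda_j(z)$, and so
$$\overline g\big(\theta(x-x_j)/4\big)\le\Psi(z).$$
At the point $z_j+\frac\theta4(z-z_j)$, the form $\lambda_j$ is non-negative and $h-a_j\le\Psi(z)$. The value of $\ell$ there is thus at least $-\Psi(z)$. Since $\ell(z_j)\ge0$,
$$\ell(z)\ge-\frac4\theta\big(\ell(z_j)+\Psi(z)\big). \tag{5.8}$$

*One epoch.* Let $\Phi_e$ be the pointwise minimum of $C_0$ and the functions $\Psi$ of those windows in epoch $e$ which have a usable anchor. Put
$$\Phi_e^*=\max_{j'}E_{j'}\Phi_e(z^*),$$
where $j'$ runs over the indices after that epoch. Combine (5.6) and (5.8), minimize over the windows, and integrate with respect to $\nu_{j'}$. Every later stage satisfies
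$$\ell(z_{j'})\ge-\frac4\theta\Big(\frac{4n}WS_e+\Phi_e^*\Big). \tag{5.9}$$

On $\mathcal E$, the epoch has a quiet window with a usable anchor. Summing (5.7) over its windows and using (5.6),
$$E\Phi_e(z^*)\le\frac CW\,ES_e+CJ^4\mu.$$
Doob's inequality gives $\Pr(\Phi_e^*>t)\le E\Phi_e(z^*)/t$, and $\Phi_e^*\le C_0$. Integrating from $\mu$ to $C_0$,
$$E\Phi_e^*\le\frac{CJ}W\,ES_e+CJ^5\mu. \tag{5.10}$$

*All epochs.* Apply (5.9) to the bad stages of epoch $e+1$, and the bound $\ell\ge-C_0$ to those of the first epoch. On $\mathcal E$,
$$\sum_e2^e\sum_{j\text{ in epoch }e}\ell(z_j)\ \ge\ -CJ+\sum_e2^e\Big[S_e-CJ^3K\Big(\frac{S_e}W+\Phi_e^*\Big)\Big].$$
Off $\mathcal E$, the same inequality holds after $2C_0$ times the total weight is subtracted on the right.

Take expectations and use (5.10). The coefficient of $ES_e$ is at least $1-CJ^4K/W$, which is non-negative when $C_2$ is large enough. The total weight is $(C_1J+1)W\sum_e2^e$. Dividing by it gives
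$$E[\bar s-h(\bar x)]\ge-CJ^3\mu.$$
Since $E\bar s=Eh(x(u^*))+16n\mu$, we conclude that
$$Eh(x(\bar u))\le Eh(x(u^*))+CJ^3\mu.$$

This holds for every cell, and Jensen's inequality gives $Ef(\bar u)\le Ef(u^*)$. Summing with the cell weights, and including the errors of Section 5.1,
$$E\big[H(\bar u)-\inf H\big]\le CJ^3\mu.$$

Choose $\mu=c\varepsilon/\log^3(1/\varepsilon)$. The expected error is then at most $\varepsilon$, and the number of trials is at most
$$CJ^9K\le C\varepsilon^{-d/(2d+4)}\log^{11}(1/\varepsilon).$$
By the reduction of Section 5.1, this completes the proof of Theorem 3.3. ∥

*Remark.* The upper bound uses randomization and the optimal integrands of the subproblems. We have not determined the exponent for deterministic schemes, or for trials that return subgradients alone. The lower bound applies to both.
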